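# The Complexity of Finding Compact Linearizations of Nonlinear 0-1 Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilinear inequality in $n$ 0-1 variables can always be replaced by linear inequalities in the same variables. We ask whether a small equivalent system can be found whenever one exists, by a procedure that may solve linear 0-1 programs free of charge.

For some constant $c>0$, we show that it is $\Sigma_2^p$-hard to distinguish inequalities equivalent to at most $n$ linear ones from those that need more than $2^{n^c}$, even with the help of $c\log_2 n$ new 0-1 variables and $n^c$ new continuous variables. For linearizations by generalized covering inequalities, such a gap persists with $(1-\varepsilon)\log_2 n$ new 0-1 variables, with $c$ depending on $\varepsilon$. Unless the polynomial hierarchy collapses, no procedure that respects these limits on new variables runs in time polynomial in the input and the smallest system. If the constraint is accessible only through evaluations and counterexamples, exponential lower bounds hold unconditionally. An adaptation of a known learning algorithm shows that $\lceil\log_2 n\rceil$ new 0-1 variables remove the obstacle.

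## 1. Introduction

A constraint of a nonlinear 0-1 program with rational data can be put in the form

$$f(x)=\sum_{j=1}^{p}a_j\Big(\prod_{i\in Q_j}x_i\Big)\le b,\qquad x\in\{0,1\}^n, \tag{1}$$

with integer coefficients. Let $S$ be its solution set. A *linearization* of $S$ is a system of $m$ linear inequalities with real coefficients,

$$Ax+By+Cz\le d,\qquad y\in\{0,1\}^k,\quad z\in\mathbb R^l, \tag{2}$$

that is solvable for a 0-1 vector $x$ exactly when $x\in S$. A *generalized covering inequality* requires a sum of variables and complemented variables to be at least 1. A *covering linearization* has $l=0$ and uses only such inequalities.

Let $\tau(S)$ be the least $m$ in a linearization without new variables, and let $\sigma(S)$ be the corresponding minimum for covering linearizations. Logarithms are to base 2.

The classical linearization uses a new variable for each product [7]. Granot and Hammer [9] gave a covering linearization without new variables. Balas and Mazzola [2] embedded it in a larger family of inequalities, with the aim of obtaining more compact systems. They generated these inequalities in an algorithm that solves a sequence of linear 0-1 programs.

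**Example 1.** For $1\le t<n$, the inequality $\sum_{i<j}x_ix_j\le\binom t2$ is equivalent to $\sum_i x_i\le t$. Here $\tau(S)=1$, whereas $\sigma(S)=\binom n{t+1}$.

Since $\tau(S)$ can be exponential [16, 17], the most one can ask is that a procedure produce a small system whenever one exists. Following the setting of [2], we allow it to call a solver for linear 0-1 programs, that is, an NP oracle. We call a randomized procedure of this kind *efficient* if it always returns a correct linearization, in expected time polynomial in $n$, the length of (1), and $\tau(S)$. For covering linearizations, $\sigma(S)$ replaces $\tau(S)$.

The known NP-hardness and coNP-hardness results on aggregation and linear separability [5, 10] do not exclude such a procedure, since the solver can answer questions of that kind. Umans [24, 25] proved that minimizing a disjunctive normal form, or equivalently a system of generalized covering inequalities, is $\Sigma_2^p$-complete and is hard to approximate within a power of the input length. Those results leave room for a polynomial increase in size, and they do not concern arbitrary linear inequalities.

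In this paper we determine how many new 0-1 variables an efficient procedure needs, assuming that the polynomial hierarchy does not collapse. The answer is $\Theta(\log n)$ for arbitrary linear inequalities and $(1-o(1))\log n$ for generalized covering inequalities. Below these thresholds the hardness gap is exponential.

We also prove an unconditional version. In the language of learning theory, it says that conjunctive normal forms, and likewise intersections of halfspaces on the cube, require $2^{n^{\Omega(1)}}$ membership and equivalence queries. This holds for hypotheses of the same form and of size up to $2^{n^c}$. For normal forms, lower bounds with equivalence queries alone appear in [1, 11]. With membership queries as well, the bounds known to us [13] restrict the hypotheses to a small power of the optimal size. To our knowledge, the case of arbitrary polynomial size, which is the question of polynomial certificates [12, 13], was open.

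Section 2 constructs two families of small linear systems indexed by a binary string. Section 3 gives an encoding that prevents a linearization from exploiting the variables used to verify a computation. Section 4 proves the main results, Theorems 7 and 8. Section 5 gives the matching algorithm, which adapts a method of Bshouty, Cleve, Gavaldà, Kannan and Tamon [4].

## 2. Two Families of Separating Systems

Throughout Sections 2–4, $r$ is a sufficiently large integer and $\kappa=r^5$. Let $q$ be the least power of 4 with $q\ge 2^{32}r\kappa^3$, and put $h=2^{10}q\kappa$. Then

$$\frac{q}{2^{10}\kappa}\ge 2\sqrt{rh},\qquad h\le q^2-q. \tag{3}$$

Let $F$ be the field with $q$ elements. For $s\in\{0,1\}^r$ and $e\in F$, define the *curve*

$$\Gamma_{s,e}=\{(a,\;e+s_1a+\dots+s_ra^r): a\in F\}.$$

For each $s$, the $q$ curves $\Gamma_{s,e}$ partition $F\times F$.

We define two sets $X_0,X_1$ of 0-1 vectors and a linear system $P_s$ for every $s$. There are two versions of the construction.

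**Case C (covering inequalities).** Let $x\in\{0,1\}^{F\times F}$. The set $X_0$ consists of the vectors with fewer than $q$ ones, and $X_1$ of those with exactly $h$ zeros. The system $P_s$ is

$$\sum_{i\in\Gamma_{s,e}}x_i\ge1,\qquad e\in F.$$

Let $g(x)$ be the number of zeros of $x$, and put $b_0=h$.

**Case L (arbitrary linear inequalities).** Let $x$ consist of the binary digits of two vectors $\alpha,\beta\in\{0,\dots,q-1\}^{F\times F}$. Put $\delta=(\alpha-\beta)/q$ and, using the Euclidean norm,

$$X_0=\{x:\|\delta\|^2>q^2/16\},\qquad X_1=\{x:\|\delta\|^2\le16\kappa\}.$$

Let $H$ be a $\pm1$ Hadamard matrix of order $q$, and let $\delta_{s,e}\in\mathbb R^q$ be the restriction of $\delta$ to $\Gamma_{s,e}$. The system $P_s$ consists of the $2q^2$ linear inequalities

$$\|H\delta_{s,e}\|_\infty\le\sqrt q/4,\qquad e\in F.$$

Put $g(x)=\|\alpha-\beta\|^2$ and $b_0=16\kappa q^2$.

In both cases $g$ is an integer polynomial of degree at most two, nonnegative on the cube. It satisfies $g\le b_0$ on $X_1$ and $g>b_0$ on $X_0$.

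The next result says that every $P_s$ cuts off all of $X_0$, while a given point of $X_1$ is cut off by very few of these systems. The sparse vectors of Case C are related to Angluin's argument [1], and the curves play a role similar to that of the dispersers in [24].

**Theorem 1.** *In both cases:*

*(i) Every $x\in X_0$ violates every system $P_s$.*

*(ii) For $x\in X_1$, the set $L(x)=\{s: x\text{ violates }P_s\}$ can be listed in time polynomial in $r$.*

**Proof.** (i) In Case C, fewer than $q$ points cannot meet $q$ disjoint curves. In Case L, if $x$ satisfies $P_s$, then

$$q\|\delta\|^2=\sum_e\|H\delta_{s,e}\|^2\le q^3/16,$$

so $x\notin X_0$.

(ii) We use Sudan's list decoding theorem [22] in the following form. Given a set $Z$ of at most $h$ points of $F\times F$, one can list all polynomials of degree at most $r$ whose graphs contain at least $2\sqrt{rh}$ points of $Z$, deterministically and in time polynomial in $q$.

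In Case C, let $Z$ be the set of zeros of $x$. If $x$ violates $P_s$, then $Z$ contains some curve $\Gamma_{s,e}$.

In Case L, let $Z=\{i:|\delta_i|>1/(8\sqrt q)\}$. Then $|Z|\le64q\cdot16\kappa=h$. If $x$ violates $P_s$, the sum of the $|\delta_i|$ over some curve $\Gamma_{s,e}$ exceeds $\sqrt q/4$. The points outside $Z$ contribute at most $\sqrt q/8$. By the Cauchy–Schwarz inequality,

$$16\kappa\,|\Gamma_{s,e}\cap Z|>q/64.$$

In either case, (3) shows that the polynomial defining $\Gamma_{s,e}$ is on the list. It remains to test $P_s$ for each string $s$ obtained from the list. ∎

We write $\mu$ for the uniform probability measure on the finite set under consideration.

**Theorem 2.** *In Case L, $\mu(X_0)\ge1/2$. Further, if $A$ is a set of vectors $\alpha$, $B$ is a set of vectors $\beta$, and $\mu(A)\mu(B)\ge2^{-6\kappa}$, then $A\times B$ meets $X_1$.*

**Proof.** The $q^2$ variables $\delta_i^2$ are independent, lie in $[0,1]$, and have mean $(1-q^{-2})/6\ge1/8$. Chebyshev's inequality gives $\mu(X_0)\ge1-256/q^2$.

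Closed sets at distance $\rho$ have standard Gaussian measures whose product is at most $\exp(-\rho^2/4)$ [20]. The normal distribution function is $(2\pi)^{-1/2}$-Lipschitz. Hence closed subsets of a unit cube at distance $\rho$ have volumes whose product is at most $\exp(-\rho^2)$.

Replace each $\alpha\in A$ by the box $\alpha/q+[0,1/q]^{F\times F}$, and do the same for $B$. The two unions are at distance at most $\sqrt{6\kappa}$. Passing to the lower corners of the boxes changes each coordinate of a difference by at most $1/q$, and hence its norm by at most 1. Some pair in $A\times B$ therefore has $\|\delta\|\le\sqrt{6\kappa}+1\le4\sqrt\kappa$. ∎

## 3. Encoding a 0-1 Set by Generalized Covering Inequalities

Let $X$ satisfy $X_0\subseteq X\subseteq X_0\cup X_1$. Suppose $X$ is given by a nondeterministic Boolean circuit of size polynomial in $r$. We wish to express the condition $x\in X$ by generalized covering inequalities.

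The usual encoding, with one variable per gate, is unsuitable because a single gate might reveal whether $x\in X_1$. We first construct an encoding in which few variables reveal little. It combines additive sharing, as in [14], with Tseitin's parity conditions on a graph [23]. Put $K=2\kappa$.

**Theorem 3.** *In polynomial time one can construct a system $\Psi(x,w)$ of conditions on $x$ and $w\in\{0,1\}^N$, each involving at most five variables, with the following properties.*

*(i) $X=\{x:\Psi(x,w)\text{ holds for some }w\}$.*

*(ii) For every set $I$ of at most $K$ coordinates of $w$, there is a set $J(I)$ of at most $|I|$ coordinates of $x$ for which the following holds. If $\Psi(x,w)$ holds and $x'\in X$ agrees with $x$ on $J(I)$, then $\Psi(x',w')$ holds for some $w'$ that agrees with $w$ on $I$.*

**Proof.** Introduce a variable for each wire of the circuit. Write as equations modulo 2 the copying of $x$ to its input wires, the AND and NOT gates, and the requirement that the output be 1.

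Replace each wire variable by a sum of $2K+1$ variables, called its *shares*, and expand. Each equation becomes

$$t_1+\dots+t_a=0\pmod 2,$$

where each term is 1, a coordinate of $x$, a share, or a product of two shares.

For each such equation take a grid graph with $a$ rows and $K+1$ columns, and introduce a variable for each edge. At the first vertex of row $i$, require the incident edge variables to sum to $t_i$ modulo 2. At every other vertex require the sum 0. These conditions form $\Psi$, and $w$ consists of all shares and edge variables. Since a grid is connected, its conditions are solvable exactly when $t_1+\dots+t_a=0$. This proves (i).

For (ii), mark a term if its row contains a horizontal edge belonging to $I$. Let $J(I)$ consist of the coordinates of $x$ that occur as marked terms. At most $2K$ shares belong to $I$ or occur in marked terms. Choose an accepting computation for $x'$. Since each wire has $2K+1$ shares, we can represent its new value without changing any of those shares.

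All marked terms now keep their values. In each grid, the rows whose terms change are therefore unmarked, and their number is even. Some column contains no vertical edge belonging to $I$. We can thus pair the first vertices of the changed rows and join each pair by a path that avoids $I$. Complementing the edge variables along these paths, one path at a time, gives the required $w'$. ∎

Next we encode each $w_j$ by a pointer and a table. Let $M$ be the least power of 2 with $M\ge(100N\kappa)^2$. For $j=1,\dots,N$, introduce a pointer $u_j\in\{1,\dots,M\}$, represented by $\log M$ bits, and a table $v_j\in\{0,1\}^M$. Let $v[u]$ be the vector whose $j$-th coordinate is the entry of $v_j$ in position $u_j$. Define

$$D=\{(x,u,v):\Psi(x,v[u])\text{ holds}\},\qquad S=\{(x,u,v)\in D:g(x)\le b_0\}. \tag{4}$$

From now on, all the bits of $(x,u,v)$ count as original variables of $S$.

**Remark 1.** The set $D$ is defined by polynomially many generalized covering inequalities, each with at most $5(1+\log M)$ variables. Take a condition of $\Psi$, an assignment that violates it, and values of the pointers involved. One inequality excludes this combination of bits.

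We now define a probability measure $\lambda$ on the points $(x,u,v)$. For each $x\in X_0$, fix a vector $w(x)$ such that $\Psi(x,w(x))$ holds. Put $w(x)=0$ for other $x$.

1. In Case C, choose $q-1$ independent uniform points of $F\times F$, and let $x$ be the incidence vector of the resulting set. In Case L, choose $x$ uniformly.
2. Choose $u$ uniformly and independently of $x$.
3. Choose $v$ uniformly subject to $v[u]=w(x)$.

In Case C we always have $x\in X_0$. In Case L this happens with probability at least $1/2$.

A *subcube* is a set obtained by fixing some of the bits.

**Theorem 4.** *In Case C, suppose $X=X_0\cup X_1$. Then every subcube $Q$ with $\lambda(Q)\ge2^{-\kappa}$ meets $S$.*

**Proof.** Let $I$ be the set of those $j$ for which $Q$ fixes a bit of $(u_j,v_j)$. Given $x$, these pairs are independent, and each bit takes each value with probability at most $1/2+1/(2M)\le2^{-1/2}$. Hence $|I|\le2\kappa=K$.

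If $Q$ fixes $a$ coordinates of $x$ at zero, then

$$2^{-\kappa}\le(1-a/q^2)^{q-1}\le\exp(-a/(2q)),$$

so $a\le2q\kappa$.

Choose $(x,u,v)\in Q$ in the support of $\lambda$. Requiring agreement with $x$ on $J(I)$ and on the coordinates fixed by $Q$ prescribes at most $2q\kappa+K\le h$ zeros and fewer than $q$ ones. By (3), some $x'\in X_1$ meets these requirements.

Theorem 3 supplies $w'$ such that $\Psi(x',w')$ holds and $w'_I=w(x)_I$. Keep $(u_j,v_j)$ for $j\in I$, and choose the other pairs to encode $w'$. The resulting point lies in $Q\cap S$. ∎

In Case L, divide the variables into a left part $(\alpha,u)$ and a right part $(\beta,v)$. A *rectangle* is a product $A\times B$ of a set of left parts and a set of right parts. We write $A_\alpha$ and $B_\beta$ for their fibers. The partition in the next proof, and its use to realize a prescribed vector $v[u]$, follow the lifting arguments of [6, 8, 19].

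**Theorem 5.** *In Case L, suppose $X=X_0\cup X_1$. Every rectangle satisfies*

$$\lambda(A\times B)\le2\,\mu(A)^{3/4}\mu(B)^{1/2}. \tag{5}$$

*Further, if the points of $A\times B$ with $x\in X_0$ have $\lambda$-measure at least $2^{-\kappa}$, then $A\times B$ meets $S$.*

**Proof.** Fix $x=(\alpha,\beta)$, and put

$$Y(v)=2^N\mu\{u\in A_\alpha:v[u]=w(x)\}.$$

Given $x$, the probability of $A\times B$ is $\mathbb E[1_{B_\beta}(v)Y(v)]$, with $v$ uniform. Let $a(u,u')$ count the positions in which two independent uniform pointer vectors agree. Applying Cauchy–Schwarz in $u'$ gives

$$\mathbb EY^2=\mathbb E\big[1_{A_\alpha}(u)1_{A_\alpha}(u')2^{a(u,u')}\big]\le\mu(A_\alpha)^{3/2}(1+3/M)^{N/2}\le2\mu(A_\alpha)^{3/2}.$$

A second application bounds the conditional probability by $2\mu(A_\alpha)^{3/4}\mu(B_\beta)^{1/2}$. Averaging over the independent vectors $\alpha,\beta$ and using concavity proves (5).

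We prove the second statement in three steps.

*Step 1: Partitioning the pointers.* For each $\alpha$, remove parts from $A_\alpha$ as long as the remainder has measure at least $2^{-\kappa-1}$. To select a part, choose an inclusion-maximal set $I$ for which some value $\gamma$ of $u_I$ occurs in at least a fraction $M^{-|I|/2}$ of the remainder. Such a set exists because the empty set qualifies. The part $U$ consists of the remaining vectors with $u_I=\gamma$.

By maximality, for every nonempty $I'$ disjoint from $I$ and every $\gamma'$,

$$\Pr_{u\in U}[u_{I'}=\gamma']\le M^{-|I'|/2}. \tag{6}$$

Also $M^{-|I|}\ge\mu(U)\ge2^{-\kappa-1}M^{-|I|/2}$. Hence

$$|I|\le i_0:=\lfloor(2\kappa+2)/\log M\rfloor\le K.$$

Under $\lambda$ the left part is uniform. The points not assigned to a part therefore have measure at most $2^{-\kappa-1}$.

*Step 2: Choosing $x$.* Consider the remaining points of $A\times B$ that lie in the support of $\lambda$ and have $x\in X_0$. Assign to each the *type*

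$$\big(I,\ \gamma,\ w(x)_I,\ x_{J(I)}\big),$$

where $I,\gamma$ belong to the part containing $u$. There are at most

$$(4NM+1)^{i_0}\le M^{2i_0}\le2^{4\kappa+4}$$

types. The points of some type thus form a set $E$ with $\lambda(E)\ge2^{-5\kappa-5}$. Fix this type, and write $\omega$ for its third component.

Let $V_\beta$ consist of the $v\in B_\beta$ whose entries in the positions $\gamma$ equal $\omega$. Put $\eta=2^{-10\kappa-14}$, and delete from $E$ the points for which $\mu(V_\beta)<\eta$. Their right parts lie in a set of uniform measure at most $\eta$. By (5), the deletion costs at most $2\sqrt\eta=2^{-5\kappa-6}$.

The remaining set $E'$ has measure at least $2^{-6\kappa}$. Since $x$ is uniform, Theorem 2 applies to the set of vectors $\alpha$ and the set of vectors $\beta$ occurring in $E'$. It gives a pair $x^*=(\alpha^*,\beta^*)\in X_1$.

Both halves of $x^*$ have the bits prescribed by the type on $J(I)$. Theorem 3 therefore gives $w^*$ such that $\Psi(x^*,w^*)$ holds and $w^*_I=\omega$.

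*Step 3: Choosing $u$ and $v$.* Take a part $U\subseteq A_{\alpha^*}$ belonging to $I,\gamma$. It suffices to find $u\in U$ and $v\in V_{\beta^*}$ such that $v[u]=w^*$ outside $I$. We may assume that $I$ is not the whole index set.

We use Janson's inequality [15]. Suppose each of a family of events requires success in a specified set of independent trials. Then the probability that none occurs is at most $\exp(-\theta^2/(2\Delta))$. Here $\theta$ is the sum of their probabilities, and $\Delta$ is the sum of the joint probabilities over ordered pairs with intersecting sets, including equal pairs.

For uniform $v$, apply this to the events "$v[u]=w^*$ outside $I$", for $u\in U$. Classifying pairs by the set $I'$ of positions outside $I$ on which they agree, and using (6), we obtain

$$\frac{\Delta}{\theta^2}\le\sum_{I'\ne\emptyset}2^{|I'|}M^{-|I'|/2}\le\Big(1+\frac2{\sqrt M}\Big)^N-1\le\frac{4N}{\sqrt M}.$$

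The fraction of vectors $v$ for which no event occurs is thus at most $\exp(-12\kappa)<\eta$. Since $\mu(V_{\beta^*})\ge\eta$, suitable $u$ and $v$ exist. The point $(x^*,u,v)$ lies in $(A\times B)\cap S$. ∎

## 4. Lower Bounds for Linearizing Multilinear Inequalities

We first show that the set (4) is hard to linearize when $X$ is as large as possible. Write $S^T$ for the product of $T$ copies of $S$ on disjoint variables.

**Theorem 6.** *Suppose $X=X_0\cup X_1$.*

*(i) In Case L, $S$ has no linearization with $2^k\le r$, $l\le r$ and $m\le2^r$.*

*(ii) In Case C, for every $T\ge1$, $S^T$ has no covering linearization with $2^k\le T$ and $m\le2^r$.*

**Proof.** (i) Suppose (2) is such a linearization. Fix $y$, and eliminate $z$ using the extreme rays of the cone $\{\pi\ge0:\pi C=0\}$. Each extreme ray is determined by its support, which has at most $l+1$ elements. Thus $S$ is the union of the 0-1 solution sets of at most $r$ systems in the original variables. Each system has at most $m^{l+1}\le2^{r(r+1)}$ inequalities.

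A point with $x\in X_0$ violates an inequality of every system. We can therefore select one inequality from each system so that the set $W$ of points with $x\in X_0$ violating all the selected inequalities satisfies

$$\lambda(W)\ge\tfrac12\,2^{-r^2(r+1)}\ge2^{-2r^3}.$$

Put $R=2^{9r^3}$. Each selected inequality has the form

$$\ell_1(\alpha,u)+\ell_2(\beta,v)\le\ell_0.$$

Order the left parts by $\ell_1$ and the right parts by $\ell_2$. Divide each list into $R$ consecutive classes of equal size. This is possible because each side has more than $9r^3$ bits. We obtain an $R\times R$ array of rectangles, called cells.

Call a cell *mixed* if it contains both satisfying and violating points. If cell $(i,j)$ contains a violating point, then every cell $(i',j')$ with $i'>i$ and $j'>j$ consists of violating points. Each diagonal thus contains at most one mixed cell, so there are fewer than $2R$ mixed cells. By (5), the mixed cells of all the selected inequalities have total measure at most

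$$r\cdot2R\cdot2R^{-5/4}\le2^{-2r^3-1}.$$

The rest of $W$ is covered by at most $R^{2r}$ rectangles, each an intersection of one entirely violating cell for every selected inequality. One of these rectangles meets $W$ in measure at least

$$2^{-2r^3-1-18r^4}\ge2^{-\kappa}.$$

By Theorem 5 it contains a point of $S$. That point violates every system, a contradiction.

(ii) Fixing $y$ expresses $S^T$ as the union of the solution sets of at most $T$ systems, each with at most $2^r$ generalized covering inequalities. We process the systems in turn.

At each stage, every copy is either *open* or *closed*. An open copy carries a subcube of $\lambda$-measure at least $2^{-r}$. A closed copy carries a single point of $S$. Initially all copies are open and unrestricted.

To process a system, draw the open copies independently from $\lambda$, conditioned on their subcubes, and keep the closed copies fixed. As long as some copy is open, the resulting point lies outside $S^T$. Hence some inequality of the system is violated with probability at least $2^{-r}$.

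The points violating this inequality form a product of subcubes, one for each copy. The closed copies already lie in their factors, since the probability is positive. Intersect the subcube of each open copy with its factor. Its measure remains at least $2^{-2r}\ge2^{-\kappa}$. If the measure is now below $2^{-r}$, use Theorem 4 to choose a point of $S$ in the subcube, and close the copy there.

One step increases the sum of the quantities $-\log\lambda(Q)$, over the subcubes $Q$ being restricted, by at most $r$. A copy is closed only after its own quantity exceeds $r$. After $a$ steps, at most $a$ copies are therefore closed. An open copy is available before every step.

Finally, close the remaining copies by Theorem 4. We obtain a point of $S^T$ that violates every system, a contradiction. ∎

We can now state the main result. Hardness refers to polynomial-time many-one reductions.

**Theorem 7.** *(i) There is a constant $c>0$ such that, given an inequality (1) in $n$ variables, it is $\Sigma_2^p$-hard to distinguish the case $\tau(S)\le n$ from the case in which $S$ has no linearization with*

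$$k\le c\log n,\qquad l\le n^c,\qquad m\le2^{n^c}. \tag{7}$$

*(ii) For every $\varepsilon\in(0,1)$ there is a constant $c>0$ such that it is $\Sigma_2^p$-hard to distinguish the case $\sigma(S)\le n$ from the case in which $S$ has no covering linearization with*

$$k\le(1-\varepsilon)\log n,\qquad m\le2^{n^c}. \tag{8}$$

**Proof.** We reduce from the following standard $\Sigma_2^p$-complete problem. Given a Boolean circuit $\varphi(s,t)$, decide whether some $s$ satisfies $\varphi(s,t)=0$ for all $t$. By adding unused inputs, assume that $s\in\{0,1\}^r$, that $r$ is sufficiently large, and that the rest of the circuit has size at most $r$.

Call $s$ *refutable* if $\varphi(s,t)=1$ for some $t$. In either Case L or Case C, put

$$X=X_0\cup\{x\in X_1:\text{every }s\in L(x)\text{ is refutable}\}.$$

By Theorem 1, a nondeterministic circuit for $X$ can be constructed in polynomial time. On $X_1$ it computes $L(x)$ and guesses a refutation for each member. Form $D$ and $S$ as in (4).

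Suppose some $s$ is not refutable. Every $x\in X\cap X_1$ then satisfies $P_s$, and every $x\in X_0$ violates it. The inequalities defining $D$, together with $P_s$, thus linearize $S$ without new variables. In Case C they are all generalized covering inequalities.

If every $s$ is refutable, then $X=X_0\cup X_1$ and Theorem 6 applies.

It remains to obtain a single inequality and to adjust the parameters. Each inequality of Remark 1 is violated exactly when a product of at most $5(1+\log M)$ variables and complements equals 1. This product expands into at most $(2M)^5$ monomials. Let $G$ be the sum of these products. Then $S$ is the solution set of

$$g(x)+(b_0+1)\,G(x,u,v)\le b_0, \tag{9}$$

which takes the form (1) after squares of bits are reduced.

In Case C, we have $g\ge b_0$ on $X$, with equality exactly on $X\cap X_1$. Hence $S^T$ is the solution set of

$$\sum_{i=1}^Tg(x^i)+(Tb_0+1)\sum_{i=1}^TG(x^i,u^i,v^i)\le Tb_0. \tag{10}$$

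There is an absolute integer $a$ such that $n_0=r^a$ bounds both the number of variables of $S$ and the total number of inequalities in $D$ and $P_s$. Add unused variables until there are exactly $n_0$. The lower bounds are unaffected, since these variables can be fixed at zero.

For (i), use (9) in Case L, with $n=n_0$ and $c=1/a$.

For (ii), use (10) in Case C, with $e=\lceil1/\varepsilon\rceil$, $T=n_0^e$ and $n=Tn_0$. If some $s$ is not refutable, at most $n$ inequalities suffice. Otherwise Theorem 6(ii) excludes (8) for $c=1/(a(e+1))$, because $n^{1-\varepsilon}\le T$ and $n^c=r$. ∎

**Remark 2.** The inequalities (9) and (10) have degree $O(\log n)$ and coefficients of both signs. If systems are allowed as input, (4) shows that part (i) holds for one convex quadratic inequality together with generalized covering inequalities. Part (ii) holds with one cardinality constraint in place of the quadratic inequality.

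**Corollary 7.1.** *Given an inequality (1), deciding whether $\tau(S)\le n$ is $\Sigma_2^p$-complete. So is deciding whether $\sigma(S)\le n$.*

**Proof.** Hardness follows from Theorem 7. Every linear inequality has the same 0-1 solutions as one with integer coefficients of $O(n\log n)$ bits [21]. One can therefore guess a system and verify equivalence with a universal quantifier over the cube. ∎

**Corollary 7.2.** *Unless the polynomial hierarchy collapses, no efficient procedure always uses at most $c\log n$ new 0-1 variables and $n^c$ new continuous variables, with $c$ as in Theorem 7(i). Under the same assumption, for any fixed $\varepsilon\in(0,1)$, no efficient procedure for covering linearizations always uses at most $(1-\varepsilon)\log n$ new variables.*

**Proof.** Run such a procedure on an instance from Theorem 7. Stop it at twice the polynomial bound on its expected time for the case $\tau(S)\le n$, or $\sigma(S)\le n$. In that case it finishes with probability at least $1/2$. In the other case, for large $n$, it does not have time to write a correct answer.

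Thus $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [18], relativized to an NP oracle, then collapses the hierarchy to its third level. ∎

The construction also gives a bound that needs no complexity assumption. Suppose $S\subseteq\{0,1\}^n$ is unknown and a procedure can make two kinds of query. An *evaluation* asks whether a point belongs to $S$. A *proposal* submits a system (2), which is either accepted as a linearization or answered with a point that it classifies incorrectly. Computation between queries is unrestricted.

**Theorem 8.** *Let $c$ be as in Theorem 7(i). For infinitely many $n$, there are a family of sets with $\tau(S)\le n$ and a rule for choosing counterexamples with the following property. Any randomized procedure whose proposals satisfy (7) needs more than $2^{n^c/2}$ queries, on some set of the family, to have a proposal accepted with probability at least $1/2$.*

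*The same holds for sets with $\sigma(S)\le n$ and covering proposals satisfying (8), with $c$ as in Theorem 7(ii).*

**Proof.** Use the construction of Theorem 7 with $\varphi\equiv1$, so that $X=X_0\cup X_1$ and $n^c=r$. Let $S^*$ be the resulting set. For each $s$, let $S_s$ be defined by $D$ and $P_s$, imposed on every copy in Case C. Each $S_s$ is described by at most $n$ inequalities of the required kind. By Theorem 1, any given point is classified differently by $S^*$ and $S_s$ for only $r^{O(1)}$ strings $s$.

By Theorem 6, each admissible proposal disagrees with $S^*$ somewhere. The rule is to return the lexicographically first such point whenever it is a valid counterexample, and otherwise to give any valid answer.

Fix the random choices of the procedure, and consider its first $Q$ queries when all answers are given according to $S^*$. No proposal is accepted. Each query or its answer specifies one point, so the run on $S_s$ is identical for all but $Qr^{O(1)}$ strings $s$. For uniformly random $s$, the probability of acceptance is therefore at most $Qr^{O(1)}2^{-r}$. This is below $1/2$ when $Q\le2^{r/2}$. ∎

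## 5. An Algorithm for Finding Compact Linearizations

We now show that $\lceil\log n\rceil$ new 0-1 variables suffice. The method is that of [4], where normal forms are learned with an NP oracle by means of depth-three formulas. We apply it to linear systems and encode the outer disjunction by the new variables.

Fix the class of inequalities to be used, either arbitrary or generalized covering. Represent a system of $m$ inequalities by a binary string of length $B_m=m\,n^{O(1)}$, which is possible by [21]. For a set $Y$ of 0-1 points, let $\mathcal H(m,Y)$ consist of the strings whose systems classify all points of $Y$ correctly.

We use the following result of Bellare, Goldreich and Petrank [3]. With an NP oracle, one can sample uniformly, in expected polynomial time, from a nonempty set of strings of given length that has a polynomial-time membership test.

Put $k=\lceil\log n\rceil$. Start with $m=0$ and $Y=\emptyset$.

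1. While $\mathcal H(m,Y)$ is empty, increase $m$ by one.
2. Draw independent uniform systems $H_{ij}\in\mathcal H(m,Y)$, for $i\in\{0,1\}^k$ and $j=1,\dots,n$. Identifying systems with their 0-1 solution sets, put
$$\widehat S=\bigcup_i\bigcap_jH_{ij}.$$
3. Ask the solver for a point on which $\widehat S$ and $S$ disagree. If there is one, add it to $Y$ and return to step 1.
4. Otherwise introduce $y\in\{0,1\}^k$, and let $d_i(y)$ be the Hamming distance from $y$ to $i$, an affine function of $y$. For every inequality $ax\ge a_0$ of every $H_{ij}$, output
$$ax+\Lambda\,d_i(y)\ge a_0.$$
Take $\Lambda=|a_0|+\|a\|_1$ in general, and $\Lambda=1$ for a generalized covering inequality.

**Theorem 9.** *The algorithm is efficient. It returns a linearization with $\lceil\log n\rceil$ new 0-1 variables, no continuous variables, and at most $2n^2\tau(S)$ inequalities. Its covering version returns a covering linearization with the same number of new variables and at most $2n^2\sigma(S)$ inequalities.*

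**Proof.** When $y=i$, step 4 imposes the systems $H_{i1},\dots,H_{in}$ and makes all other inequalities redundant. The output is therefore a linearization of the required kind.

A smallest equivalent system is consistent with every $Y$. Hence $m$ never exceeds $\tau(S)$, or $\sigma(S)$ in the covering version. The output has $2^knm\le2n^2m$ inequalities.

Consider one iteration. Call a point *light* if at most a fraction $1/(8n)$ of $\mathcal H(m,Y)$ classifies it incorrectly. A light point of $S$ is missing from $\widehat S$ with probability at most

$$(1/8)^{2^k}\le4^{-n}.$$

A light point outside $S$ belongs to $\widehat S$ with probability at most

$$2^k(8n)^{-n}\le4^{-n}.$$

With probability at least $1/2$, all light points are thus classified correctly. In that event the algorithm either stops or adds a point that removes more than a fraction $1/(8n)$ of $\mathcal H(m,Y)$.

Since $|\mathcal H(m,Y)|\le2^{B_m}$, the expected number of iterations for each $m$ is $O(nB_m+1)$. Each iteration takes expected polynomial time with the solver. ∎

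**Remark 3.** Step 3 can be replaced by a proposal of the system in step 4. In the setting of Theorem 8, an expected polynomial number of queries therefore suffices once $\lceil\log n\rceil$ new 0-1 variables are allowed.

Theorems 7–9 identify the number of new 0-1 variables at which compact linearizations become efficiently obtainable. The result is unconditional in the query setting, and holds for explicitly given inequalities unless the polynomial hierarchy collapses. For generalized covering inequalities the threshold is asymptotically $\log n$. For arbitrary linear inequalities we have determined its order but not its leading constant. We have not settled the case in which $\tau(S)$ is bounded by a constant, nor the effect of unbounded integer variables.
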